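# Approximability of Splittable Multiple-Choice Knapsack Problems on Single-Commodity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyazaki, Morimoto and Okabe proved that the Splittable Multiple Knapsack Problem with Assignment Restrictions is NP-hard to approximate within $n^{1-\epsilon}$. We show that a constant factor of extra capacity removes this hardness, even in a much more general problem. The knapsacks are replaced by a directed network that carries a single commodity, and the items form groups, from each of which at most one item is chosen. Sizes, profits and capacities are arbitrary. We give a randomized polynomial-time algorithm that obtains at least the optimal profit of the original instance when the capacities are multiplied by 11. When an item must be chosen from every group, we give a randomized $(4+\epsilon)$-approximation algorithm for the minimum congestion, for every fixed $\epsilon>0$. To our knowledge, the best previous ratio on general networks with $m$ arcs was $O(\log m/\log\log m)$. Achieving any constant below $e/(e-1)$ is NP-hard in both versions. We also obtain the factors 11 and $4+\epsilon$ for choosing nearly independent rational subspaces.

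**Keywords:** Multiple Knapsack Problem, Splittable Items, Network Flows, Resource Augmentation, Approximation Algorithms

## 1 Introduction

Miyazaki, Morimoto and Okabe [17] modeled power allocation by regarding devices as items and power sources as knapsacks. Since one small source may be unable to run a device, they introduced the *Splittable Multiple Knapsack Problem with Assignment Restrictions (S-MK-AR)*. An item may be divided among the knapsacks permitted to it, and it earns its profit only if all of it is packed. They proved that approximating the S-MK-AR within $n^{1-\epsilon}$ is NP-hard.

Their reduction leaves the knapsacks with no spare capacity. It is therefore natural to ask how much reserve an efficient algorithm needs in order to match the optimum. We study this question with two further features of power allocation. First, power travels through a network whose lines have capacities of their own. Second, a device may have several alternative operating modes, which differ in consumption, profit and point of connection. We call the resulting problem the *Splittable Multiple-Choice Knapsack Problem on a Network (S-MCK-N)*.

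**Our Results.** We give a randomized polynomial-time algorithm for the S-MCK-N whose profit is at least the optimum and which exceeds the capacities by a factor of at most 11 (Theorem 2). If every device must be served, we approximate the minimum congestion within $4+\epsilon$ for every fixed $\epsilon>0$ (Theorem 1). The network carries one commodity, and each mode draws its demand at one vertex. We assume nothing else about the topology, and an item may be far larger than every arc capacity. A theorem of Feige gives a lower bound of $e/(e-1)$ on both factors (Theorem 3). We do not close the remaining gaps.

The proof has two parts. The first assigns a nonnegative *overlap* to every pair of items, so that these pairwise numbers control all cuts of the network. It represents items by subspaces and then changes the inner product. The second part chooses one item from each group so that the normalized overlap matrix has a small spectral radius. The method also applies when the items are given directly as rational subspaces (Theorem 4).

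**Related Work.** Amzallag et al. [1] gave constant ratios for the bipartite problem without modes, when sizes are bounded by a fixed fraction of the capacities. On a star, the S-MCK-N is scheduling on unrelated machines, where a factor of 2 suffices [15, 20]. The rounding of single-source flows by Dinitz, Garg and Goemans [6] adds the largest demand to the load of an arc, which is useful only for small items. For arbitrary networks and sizes, randomized rounding [19] gives congestion $O(\log m/\log\log m)$.

When all sizes are equal, local search gives constant congestion, even for polymatroids [3]. Bamas, Garg and Rohwedder [2] explained why unequal sizes obstruct that method. They obtained $O(\log\log n)$ for a hypergraph matching problem that corresponds to our bipartite case, and hence for the restricted submodular Santa Claus problem. A recent preprint [5] obtains a constant for the latter problem. We therefore do not claim the existence of a constant in the bipartite case as new. Our contribution concerns general networks and subspaces.

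We use random linear network codes [4, 13], and our change of inner product is a variant of Forster's transform and of Brascamp–Lieb scaling [10, 11]. The bound $(1+\sqrt\rho)^2$ in Lemma 5 is that of Marcus, Spielman and Srivastava [16], whose theorem gives the existence statement for positive semidefinite matrices. Polynomial-time algorithms for the Kadison–Singer problem are now known [7, 14]. Because our matrices have nonnegative entries, a short direct procedure suffices. It is in the spirit of [9, 18] and of the insertion and deletion algorithm for graph signings in [14].

## 2 The Splittable Multiple-Choice Knapsack Problem on a Network

### 2.1 Problem Formulation

An instance consists of a directed graph $G=(V,E)$ with $m$ arcs, positive rational capacities $c(e)$, and a source $\sigma$ with no entering arc. There is also a set $A$ of $n$ items, partitioned into groups $A_1,\dots,A_g$. An item $a$ has a terminal $t(a)\ne\sigma$, a rational size $\ell(a)\ge0$ and an integer profit $p(a)\ge0$. We write $\ell(S)$ and $p(S)$ for sums over a set $S$.

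A *selection* contains at most one item of each group, and it is *full* if it contains exactly one. The *congestion* $\mathrm{cong}(S)$ of a set of items is the least $\alpha$ such that a flow from $\sigma$, within capacities $\alpha c$, delivers $\ell(a)$ units to $t(a)$ for all $a\in S$ simultaneously. We call $S$ *feasible* if $\mathrm{cong}(S)\le1$.

For $X\subseteq V\setminus\{\sigma\}$, let $c(X)$ be the capacity of the arcs entering $X$, and let $S_X=\{a\in S:t(a)\in X\}$. By the max-flow min-cut theorem,
$$\mathrm{cong}(S)\le\alpha\iff \ell(S_X)\le\alpha\, c(X)\ \text{ for all }X. \tag{1}$$
In particular, $\mathrm{cong}(S\cup S')\le\mathrm{cong}(S)+\mathrm{cong}(S')$.

The *profit version* asks for a feasible selection of maximum profit, and we denote that profit by $OPT$. The *congestion version* asks for a full selection of minimum congestion. The S-MK-AR is a special case of the profit version with singleton groups. It has an arc of capacity $c(b)$ from $\sigma$ to each knapsack $b$, and an arc of capacity $\ell(a)$ from $b$ to the private terminal of each item $a$ permitted in $b$.

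### 2.2 Algorithm Scale-and-Select

Fix an integer $r\ge10$, which controls the accuracy. All running times below are polynomial for fixed $r$. We delete every item that is infeasible by itself. For a target profit $\pi$, let
$$\Pi(\pi)=\Big\{x\in\mathbb R^A_{\ge0}:\ \sum_{a\in A_i}x_a=1\text{ for all }i,\quad \sum_a p(a)x_a\ge\pi\Big\}.$$

For a symmetric function $\omega:A\times A\to\mathbb Q_{\ge0}$, write $\omega(T)=\sum_{a\in T}\sum_{b\in T}\omega(a,b)$. A set $S$ is *$\lambda$-sparse* if $\omega(T)\le\lambda\ell(T)$ for every $T\subseteq S$. We call $\omega$ an *overlap function for $x$* if the following conditions hold.

- **(O1)** $\omega(a,b)\le\ell(a)$ for all $a,b$.
- **(O2)** $\sum_b\omega(a,b)x_b\le(1+1/r)\,\ell(a)$ for all $a$.
- **(O3)** For every $\lambda$, each $\lambda$-sparse set has congestion at most $(1+7/r)\lambda$.

In the bipartite case such a function is easy to find. If item $a$, when chosen, puts $w_{ab}\le c(b)$ into knapsack $b$, one takes $\omega(a,a')=\sum_b w_{ab}w_{a'b}/c(b)$. In a network, the analogous sum over arcs counts a unit of flow once for every arc on its path, so (O1) and (O2) fail. Steps 1–4 of Algorithm 1 provide a replacement.

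---

**Algorithm 1** Scale-and-Select, with target profit $\pi$

**Step 1.** For each scale $j$, round the sizes and capacities to polynomially bounded integers.

**Step 2.** At each scale, represent every item $a$ by a subspace $U_{a,j}$.

**Step 3.** Find $x\in\Pi(\pi)$ and invertible matrices $Q_j$ such that the orthogonal projections $P_{a,j}$ onto $Q_jU_{a,j}$ satisfy $\sum_a x_aP_{a,j}\preceq(1+1/r)I$ for every $j$.

**Step 4.** Compute an overlap function from the numbers $\mathrm{Tr}(P_{a,j}P_{b,j})$.

**Step 5.** Round $x$ by means of the procedure Select.

---

### 2.3 Construction of the Overlap Function

Let $B=r(n+m)$. An item $a$ is *active at scale* $j\in\mathbb Z$ if $B^{j+1}\le\ell(a)<B^{j+r+1}$. Every item of positive size is active at exactly $r$ scales. We consider only the at most $rn$ scales that have an active item. Step 1 sets
$$\ell_j(a)=\begin{cases}\lfloor \ell(a)/B^j\rfloor&\text{if $a$ is active at }j,\\0&\text{otherwise,}\end{cases}\qquad c_j(e)=\min\{\lceil c(e)/B^j\rceil,\ nB^{r+1}\}.$$

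A feasible set $S$ remains feasible for $(\ell_j,c_j)$. Indeed, a cut that contains a truncated arc has capacity at least $nB^{r+1}\ge\ell_j(A)$. Every other cut satisfies $c_j(X)\ge c(X)/B^j\ge\ell_j(S_X)$.

We call subspaces *independent* if their sum is direct.

**Lemma 1.** *Let $O$ be a feasible selection, unknown to the algorithm. In randomized polynomial time we can compute rational bases of subspaces $U_{a,j}$ such that (i) always holds, and with probability at least $3/4$, (ii) and (iii) hold for all $j$.*

1. *For all $j$ and $X$, the subspaces $U_{a,j}$ with $t(a)\in X$ span a space of dimension at most $c_j(X)$.*
2. *$\dim U_{a,j}=\ell_j(a)$ for all $a$.*
3. *The subspaces $U_{a,j}$ with $a\in O$ are independent.*

*Proof.* Fix $j$. Replace each arc $e$ by $c_j(e)$ parallel unit arcs. Give each item $a$ a new sink, with $\ell_j(a)$ *private* unit arcs from $t(a)$ to it. Let $F$ be the set of all unit arcs, and put $R=4rn(n+1)|F|^2$.

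Define an $F\times F$ matrix $\Xi$ as follows. If the head of $f'$ is the tail of $f$, draw $\Xi(f',f)$ independently and uniformly from $\{1,\dots,R\}/(2R|F|)$. All other entries are zero. The row sums are at most $1/2$, so $(I-\Xi)^{-1}=\sum_{s\ge0}\Xi^s$, and its entries are convergent sums over walks.

Let $v_f$ be column $f$ of this inverse, restricted to the rows of the arcs leaving $\sigma$. Let $U_{a,j}$ be the span of the vectors $v_f$ over the private arcs $f$ of $a$.

If $t(a)\in X$, every walk from $\sigma$ to a private arc $f$ of $a$ uses an arc entering $X$. Splitting each walk at its last such arc expresses $v_f$ as a linear combination of the vectors of the $c_j(X)$ unit arcs entering $X$. This proves (i).

Now let $S$ be a feasible set. By integrality of flows, there are arc-disjoint paths from $\sigma$, one ending in each private arc of the items of $S$. Consider the minor of the adjugate of $I-\Xi$ whose rows are the first arcs of these paths and whose columns are their last arcs. It is a polynomial of degree at most $|F|^2$ in the random entries.

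This polynomial is not zero. To see this, set an entry to 1 if its two arcs are consecutive on one of the paths, and to 0 otherwise. Then $\Xi$ is nilpotent and the minor equals $\pm1$. By the Schwartz–Zippel lemma, the vectors of the private arcs of $S$ are linearly independent with probability at least $1-|F|^2/R$. A union bound over $S=O$, all singletons, and all scales gives (ii) and (iii). $\square$

The algorithm checks (ii) and abandons the run if it fails. The next lemma implements Step 3.

**Lemma 2.** *Given rational subspaces $U_{a,j}$ and a target $\pi$, a polynomial-time algorithm either finds $x$ and $Q_j$ as required in Step 3, or reports failure. It does not fail if some full selection $O$ with $p(O)\ge\pi$ has independent subspaces at every scale.*

*Proof.* If $\Pi(\pi)$ is empty, report failure. Put $\eta=1/r$ and $U_a=\bigoplus_jU_{a,j}\subseteq\mathbb R^d$. Fix an integer basis of each $U_a$. We maintain an invertible block-diagonal matrix $Q=\bigoplus_jQ_j$, initially $I$. Let $P_a$ be the orthogonal projection onto $QU_a$, and let $H(x)=\sum_ax_aP_a$. By the minimax theorem,
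$$\min_{x\in\Pi(\pi)}\lambda_{\max}(H(x))=\max_{Y\succeq0,\ \mathrm{Tr}\,Y\le1}\ \min_{x\in\Pi(\pi)}\mathrm{Tr}(YH(x)).$$
Both sides are convex optimization problems over bounded sets, and $\|H(x)\|\le n$. They can therefore be solved to any inverse-polynomial additive error in polynomial time [12].

Solve the left side with error $\eta/4$, and stop if the resulting $x$ satisfies $H(x)\preceq(1+\eta)I$. Otherwise the common value exceeds $1+3\eta/4$, and we find a block-diagonal $Y\succeq0$ with
$$\mathrm{Tr}\,Y\le1,\qquad \mathrm{Tr}(YH(x))\ge1+\eta/2\quad\text{for all }x\in\Pi(\pi). \tag{2}$$
The slack allows the entries of $Y$ to have a common denominator bounded by a fixed polynomial in $d,n,r$: shrink $Y$ slightly, add a small multiple of $I$, and round. We then replace $Q$ by $(I-\tau Y)Q$, where $\tau=\eta/(2(n+4))$, and repeat. All numbers have polynomial length during polynomially many iterations.

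Suppose that $O$ exists. Let $\Gamma_a$ be the Gram determinant of the image under $Q$ of the basis of $U_a$. Let $\Gamma_O$ be the Gram determinant of all these images for $a\in O$ together. Empty determinants equal 1. Define
$$\Phi=\ln\Gamma_O-\sum_{a\in O}\ln\Gamma_a .$$
Fischer's inequality gives $\Phi\le0$. Initially $\Gamma_O$ is a positive integer, so Hadamard's inequality gives $\Phi\ge-\sum_v\ln\|v\|^2$, where $v$ ranges over all given basis vectors.

Write $(I-\tau Y)^2=I-C$, so that $C=2\tau Y-\tau^2Y^2\succeq0$ and $\mathrm{Tr}\,C\le2\tau$. If the columns of $Z$ are an orthonormal basis of a current subspace, the update multiplies its Gram determinant by $\det(I-Z^{\mathsf T}CZ)$. We use $-y-y^2\le\ln(1-y)\le-y$ for $0\le y\le1/2$. It follows that $\ln\Gamma_O$ decreases by at most $2\tau+4\tau^2$, while $\ln\Gamma_a$ decreases by at least $\mathrm{Tr}(P_aC)$.

Applying (2) to the indicator vector of $O$ gives
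$$\sum_{a\in O}\mathrm{Tr}(P_aC)\ge2\tau(1+\eta/2)-\tau^2n .$$
Hence each iteration increases $\Phi$ by at least $\tau\eta-(n+4)\tau^2=\eta^2/(4(n+4))$. This gives a polynomial bound on the number of iterations that does not depend on $O$. We report failure if it is exceeded. $\square$

Step 4 sets
$$\omega(a,b)=\frac1r\sum_jB^j\,\mathrm{Tr}(P_{a,j}P_{b,j}).$$

**Lemma 3.** *If Steps 2 and 3 succeed, then $\omega$ is an overlap function for $x$.*

*Proof.* We have $0\le\mathrm{Tr}(P_{a,j}P_{b,j})\le\ell_j(a)$. Step 3 gives $\sum_bx_b\mathrm{Tr}(P_{a,j}P_{b,j})\le(1+1/r)\ell_j(a)$. Since $\sum_jB^j\ell_j(a)\le r\ell(a)$, conditions (O1) and (O2) follow.

For (O3), let $S$ be $\lambda$-sparse and consider $X$ with $\ell(S_X)>0$. Let $L$ be the largest size in $S_X$. Each item is feasible by itself, so $L\le c(X)$. Let $T=\{a\in S_X:\ell(a)\ge L/B\}$. Then
$$\ell(S_X)\le\ell(T)+nL/B\le(1+1/r)\,\ell(T).$$

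Put $h=\lfloor\log_BL\rfloor$. All items of $T$ are active at the $r-1$ scales $j=h-r,\dots,h-2$. At each of these scales,
$$B^j\ell_j(T)\ge(1-1/r)\,\ell(T),\qquad B^jc_j(X)\le c(X)+mB^j\le(1+1/r)\,c(X).$$
The positive semidefinite matrix $\sum_{a\in T}P_{a,j}$ has trace $\ell_j(T)$, and by Lemma 1(i) its rank is at most $c_j(X)$. By the Cauchy–Schwarz inequality, the trace of its square is at least $\ell_j(T)^2/c_j(X)$. Summing over these scales, we obtain
$$\lambda\,\ell(T)\ge\omega(T)\ge\frac{(1-1/r)^3}{1+1/r}\cdot\frac{\ell(T)^2}{c(X)} .$$
Therefore
$$\ell(S_X)\le\frac{(1+1/r)^2}{(1-1/r)^3}\,\lambda\, c(X)\le(1+7/r)\,\lambda\, c(X),$$
where the last inequality uses $r\ge10$. Now (1) gives (O3). $\square$

### 2.4 Analysis of the Procedure Select

This subsection concerns only nonnegative matrices. Let $y\ge0$ be a rational vector that sums to 1 on every group. Let $M\in[0,1]^{A\times A}$ be a rational matrix with
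$$\sum_bM(a,b)\,y_b\le\rho\quad\text{for all }a, \tag{3}$$
where $\rho\ge1$ is a constant. We discard the items with $y_a=0$. Fix a rational constant $\lambda>(1+\sqrt\rho)^2$, and put $K=M/\lambda$.

Call $S$ *stable* if the principal submatrix $K[S]$ has spectral radius less than 1. Since $K$ is nonnegative, subsets of stable sets are stable. Let $D(S)=\det(I-K[S])$, with $D(\emptyset)=1$. For stable $S$ and $a\notin S$, define
$$\beta(a,S)=K(a,a)+K(a,S)\,(I-K[S])^{-1}K(S,a).$$
This number is nonnegative, by the Neumann series for the inverse.

A *path in $S$* is a sequence $\gamma=(b_1,\dots,b_s)$ of $s\ge0$ distinct items of $S$. Put
$$K_a(\gamma)=K(a,b_1)K(b_1,b_2)\cdots K(b_s,a),$$
which means $K(a,a)$ when $s=0$.

**Lemma 4.** *Let $S$ be stable and $a\notin S$. Then $0<D(S)\le1$, and*
$$D(S\cup\{a\})=(1-\beta(a,S))\,D(S),\qquad \beta(a,S)\,D(S)=\sum_{\gamma\text{ in }S}K_a(\gamma)\,D(S\setminus\gamma). \tag{4}$$
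*If $\beta(a,S)<1$, then $S\cup\{a\}$ is stable.*

*Proof.* The first identity is the Schur complement formula. For the second, expand $D(S\cup\{a\})$ as a sum over collections of disjoint directed cycles, in which each cycle contributes minus the product of its entries of $K$. The collections that avoid $a$ sum to $D(S)$. Those that contain the cycle $(a,\gamma)$ sum to $-K_a(\gamma)D(S\setminus\gamma)$. Comparison with the first identity proves the second.

By stability, $\det(I-uK[S])$ has no zero for $u\in[0,1]$, so $D(S)>0$. The first identity then gives $D(S)\le1$ by induction.

Replacing $K$ by $uK$ with $u\in[0,1]$ does not increase $\beta(a,S)$. Hence, if $\beta(a,S)<1$, then $\det(I-uK[S\cup\{a\}])>0$ on $[0,1]$. The spectral radius of a nonnegative matrix is one of its eigenvalues, so $S\cup\{a\}$ is stable. $\square$

---

**Algorithm 2** Select

Start with $S=\emptyset$, and repeat the following steps until $S$ is full.

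**Step 1.** Let $A_i$ be the first group that $S$ misses. Draw $a\in A_i$ with probability $y_a$.

**Step 2.** With probability $\max\{0,1-\beta(a,S)\}$, add $a$ to $S$.

**Step 3.** If $a$ was not added, draw a path $\gamma$ in $S$ with probability proportional to $K_a(\gamma)D(S\setminus\gamma)$, and delete its items from $S$.

---

By Lemma 4, $S$ is always stable. Step 3 can be performed in polynomial time, as follows. For $R\subseteq S$ and $b\notin R$, let
$$w(b,R)=D(R)\big(K(b,a)+K(b,R)(I-K[R])^{-1}K(R,a)\big).$$
Apply (4) with an extra index that has row $K(b,R)$, column $K(R,a)$ and diagonal entry $K(b,a)$. It shows that $w(b,R)$ is the total weight of all ways to complete a path from $b$ using items of $R$, including the final determinant. Thus
$$w(b,R)=K(b,a)D(R)+\sum_{b'\in R}K(b,b')\,w(b',R\setminus\{b'\}).$$
Starting from $(b,R)=(a,S)$, we stop or move to $b'$ in proportion to these terms. This draws $\gamma$ one item at a time.

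**Lemma 5.** *Select runs in expected polynomial time. It returns a full selection $S$ in the support of $y$ such that $M[S]$ has spectral radius less than $\lambda$.*

*Proof.* It remains to bound the number of iterations. Given $S$ and $a$, Lemma 4 yields the following transition probabilities.

- If $a$ can be added, this happens with probability $D(S\cup\{a\})/D(S)$.
- A given path $\gamma$ is drawn and deleted with probability at most $K_a(\gamma)D(S\setminus\gamma)/D(S)$.

Write $y^S=\prod_{a\in S}y_a$. Let $\mu_t(S)$ be the probability that Select performs at least $t$ iterations and holds $S$ after the $t$-th. For $J\subseteq\{1,\dots,g\}$, let $\nu_t(J)$ be the least nonnegative number such that
$$\mu_t(S)\le\nu_t(J)\,y^SD(S)$$
for every stable selection $S$ that meets exactly the groups in $J$.

Fix a proper subset $J$, and let $i$ be the first index outside it. We bound the contribution to $\mu_{t+1}(S')$ of the states that meet exactly the groups in $J$.

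**Case 1. An item is added.** Then $S'$ meets the groups in $J\cup\{i\}$. The previous state is $S=S'\setminus\{a\}$, where $a$ is the item of $S'$ in $A_i$. The contribution is at most
$$\nu_t(J)\,y^SD(S)\cdot y_a\frac{D(S')}{D(S)}=\nu_t(J)\,y^{S'}D(S').$$

**Case 2. A path is deleted.** Then $S'$ meets the groups in $J\setminus J'$ for some $J'\subseteq J$. The previous state is $S'\cup\gamma$, where $\gamma$ has exactly one item from each group in $J'$ and no other items. The determinant of the previous state again cancels. The contribution is at most $\nu_t(J)\,\kappa(i,J')\,y^{S'}D(S')$, where
$$\kappa(i,J')=\sum_{a\in A_i}y_a\sum_\gamma y^\gamma K_a(\gamma)$$
and the inner sum is over all such sequences $\gamma$.

To estimate $\kappa$, bound the last factor of $K_a(\gamma)$ by $1/\lambda$. Then sum freely over $b_s,b_{s-1},\dots,b_1$ in this order, using (3). This gives
$$\sum_{|J'|=s}\kappa(i,J')\le\frac{\rho^s}{\lambda^{s+1}} .$$

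Let $z=\sqrt\rho/(1+\sqrt\rho)\in[1/2,1)$ and $\Psi_t=\sum_Jz^{|J|}\nu_t(J)$. Then $\Psi_0=1$, and the two cases imply $\Psi_{t+1}\le\theta\,\Psi_t$, where
$$\theta=z+\sum_{s\ge0}z^{-s}\frac{\rho^s}{\lambda^{s+1}}=z+\frac1{\lambda-\rho-\sqrt\rho}<z+\frac1{1+\sqrt\rho}=1 .$$
For each $J$, the numbers $y^SD(S)$ sum to at most 1. Hence the probability of performing at least $t$ iterations is at most $\sum_J\nu_t(J)\le2^g\theta^t$. The expected number of iterations is therefore $O(g/(1-\theta))$. $\square$

**Corollary 1.** *Let $\omega$ be symmetric and nonnegative. Suppose that it satisfies (O1) and $\sum_b\omega(a,b)y_b\le\rho\,\ell(a)$ for all $a$. Then a $\lambda$-sparse full selection in the support of $y$ can be found in expected polynomial time.*

*Proof.* Apply Lemma 5 to $M(a,b)=\omega(a,b)/\ell(a)$, with zero rows for items of size zero. Such items contribute nothing to $\omega(T)$ or $\ell(T)$, so consider a nonempty $T\subseteq S$ without them. The matrix $M[T]$ is similar to the symmetric matrix with entries $\omega(a,b)/\sqrt{\ell(a)\ell(b)}$. The Rayleigh quotient of the latter at $(\sqrt{\ell(a)})_{a\in T}$ equals $\omega(T)/\ell(T)$, which is therefore less than $\lambda$. $\square$

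### 2.5 Analysis of the Approximation Guarantees

Both algorithms below run in expected polynomial time and succeed with probability at least $3/4$. Repeating them and keeping the best output makes the failure probability exponentially small.

**Theorem 1.** *For every fixed $\epsilon>0$, the congestion version of the S-MCK-N has a randomized polynomial-time $(4+\epsilon)$-approximation algorithm.*

*Proof.* Suppose first that a feasible full selection exists. With probability at least $3/4$, Lemmas 1–3 with $\pi=0$ give $x$ and an overlap function for it. Apply Corollary 1 with $y=x$ and $\rho=1+1/r$. By (O3), the resulting full selection has congestion at most $(1+7/r)\lambda$. Here $\lambda$ can be arbitrarily close to $(1+\sqrt{1+1/r})^2$, so the bound tends to 4 as $r$ grows.

In general, an optimum of zero or infinity is easy to recognize. Otherwise, by (1), the optimum is a positive rational of polynomial length. We multiply the capacities by each of the polynomially many powers of $1+1/r$ in the possible range, run the algorithm, and keep the best output. This loses a further factor of at most $1+1/r$. $\square$

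Select alone does not control the profit. We combine it with a second rounding that preserves the most profitable half of each group.

**Theorem 2.** *There is a randomized polynomial-time algorithm for the profit version of the S-MCK-N that finds a selection with profit at least $OPT$ and congestion at most 11.*

*Proof.* Add an item of size and profit zero to each group, and count these items in $n$. Then some optimal selection $O$ is full. Suppose that Lemma 1 succeeds for $O$. Step 3 then succeeds for every integer $\pi\le OPT$ and fails for $\pi>p(A)$. Binary search finds a value $\pi$ at which it succeeds while it fails at $\pi+1$. Thus $\pi\ge OPT$, and we obtain $x\in\Pi(OPT)$ with an overlap function $\omega$.

Let $N=rn$, and make $\lceil2Nx_a\rceil$ copies of each item $a$. Keep the $N$ most profitable copies in each group. Let $n_a$ be the number of kept copies of $a$, and put $y_a=n_a/N$. Then $y$ sums to 1 on every group. Since $y_a\le2x_a+1/N$, conditions (O1) and (O2) give
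$$\sum_b\omega(a,b)\,y_b\le\rho\,\ell(a),\qquad\text{where }\rho=2+3/r. \tag{5}$$
Corollary 1 yields a $\lambda$-sparse full selection $S_0$ in the support of $y$, with $\lambda$ arbitrarily close to $(1+\sqrt\rho)^2$.

Next, distribute the kept copies one by one among $2N$ initially empty selections $S_1,\dots,S_{2N}$. When a copy of $a$ is placed, more than $N$ of these selections miss its group. By (5), one of them satisfies $\sum_{b\in S_h}\omega(a,b)\le\rho\,\ell(a)$, and we put the copy there. Charging each pair of items to the later one shows that every $S_h$ is $(1+2\rho)$-sparse.

Let $S'_h$ consist of $S_h$ and the items of $S_0$ in the groups that $S_h$ misses. By (O3),
$$\mathrm{cong}(S'_h)\le(1+7/r)(1+2\rho+\lambda).$$
As $r$ grows, this can be made arbitrarily close to $5+(1+\sqrt2)^2=8+2\sqrt2<11$. We fix $r$ and $\lambda$ so that it is at most 11.

It remains to compare profits. Let $q_i$ be the least profit of a kept copy in $A_i$. Exactly $N$ of the selections $S_h$ miss $A_i$, and the item of $S_0$ in $A_i$ has profit at least $q_i$. Hence the contribution of $A_i$ to $\sum_hp(S'_h)$ is at least
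$$Nq_i+\sum_{a\in A_i}n_a\,p(a)=2Nq_i+\sum_{a\in A_i}n_a\,(p(a)-q_i)\ge2N\sum_{a\in A_i}x_a\,p(a).$$
The inequality holds because $n_a\ge2Nx_a$ when $p(a)>q_i$, and $n_a=0$ when $p(a)<q_i$. The average profit of $S'_1,\dots,S'_{2N}$ is therefore at least $OPT$, and we output the best of them. $\square$

### 2.6 Approximation Hardness

The following bound is a direct consequence of Feige's theorem on maximum coverage. We include it for comparison.

**Theorem 3.** *Let $1\le\alpha<e/(e-1)$ be a constant. It is NP-hard to find a selection with profit at least $OPT$ and congestion at most $\alpha$, even for the S-MK-AR. It is also NP-hard to approximate the congestion version of the S-MCK-N within $\alpha$.*

*Proof.* Feige's construction [8, Section 5] gives the following for every $\delta>0$. Given an integer $k$ and subsets of a universe $\Omega$, each of size $|\Omega|/k$, it is NP-hard to distinguish two cases. In the first, $k$ of the subsets partition $\Omega$. In the second, any $k$ of them cover at most $(1-1/e+\delta)|\Omega|$ elements.

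Make each element a knapsack of capacity 1. Make each subset an item of size $|\Omega|/k$ and profit 1, permitted in the knapsacks of its elements. In the first case, some $k$ items are feasible. In the second, any $k$ items have congestion at least $1/(1-1/e+\delta)$, which exceeds $\alpha$ for small $\delta$. For the congestion version, use $k$ groups, each containing a copy of every item. $\square$

## 3 The Multiple-Choice Subspace Packing Problem

### 3.1 Problem Definition

In this variant, an item $a$ is a subspace $U_a\subseteq\mathbb R^d$ given by a rational basis, and its size is $\ell(a)=\dim U_a$. Groups and profits are as before. The congestion of $S$ is the least $\alpha$ such that
$$\ell(T)\le\alpha\dim\sum_{a\in T}U_a\quad\text{for all }T\subseteq S.$$
Thus $S$ is feasible exactly when its subspaces are independent. The problem contains set packing, as well as matroid parity over the rationals with blocks of arbitrary sizes.

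If $S$ has congestion at most $\alpha$, then by Rado's theorem on independent transversals we can keep $\lfloor\ell(a)/\alpha\rfloor$ of the given basis vectors of each $a\in S$ so that all kept vectors are linearly independent.

### 3.2 Approximability

**Theorem 4.** *For rational subspaces, a selection with profit at least $OPT$ and congestion at most 11 can be found in expected polynomial time. If a feasible full selection exists, then for every fixed $\epsilon>0$, a full selection with congestion at most $4+\epsilon$ can be found in expected polynomial time.*

*Proof.* Apply Lemma 2 with a single scale, and put $\omega(a,b)=\mathrm{Tr}(P_aP_b)$. Conditions (O1) and (O2) hold as in Lemma 3. For a set $T$ of positive total size, the Cauchy–Schwarz inequality gives
$$\omega(T)\ge\frac{\ell(T)^2}{\dim\sum_{a\in T}U_a}.$$
Hence every $\lambda$-sparse set has congestion at most $\lambda$, which gives (O3). Congestion is again subadditive under unions. The proof of Theorem 2 and the first paragraph of the proof of Theorem 1 now apply, without the need for Lemma 1. $\square$

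## 4 Conclusion

We have shown that a constant factor of extra capacity suffices for splittable all-or-nothing allocation on any single-commodity network, with arbitrary sizes, profits and alternative modes. Three questions remain open. The first is to determine the best factors, which lie between $e/(e-1)$ and our bounds of $4+\epsilon$ and 11. The second is to find a practical algorithm, since the exponent of our running time on networks grows with $r$. The third is whether a constant suffices for all polymatroids, where a representation by real subspaces need not exist.
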